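# Beyond Uniform Initialisation: Sharp Sample Complexity of Stochastic Softmax Dynamic Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic policy gradient solves a finite-time Markov decision process by training one softmax policy per epoch, backwards in time. With sampled gradients, the bound of Klein, Weissmann and Döring requires order $H^{27}\epsilon^{-8}\delta^{-10}$ trajectories. It also contains a model-dependent constant that is known only under uniform initialisation.

We remove this constant and determine the worst-case sample complexity of the unchanged algorithm for step sizes below the inverse smoothness constant. Consider $S$ states, a fixed number $A$ of actions, rewards in $[0,1]$ and initial logits of spread $b\le1$, and put $x=\epsilon/H^2$. Up to logarithms,
$$SH\max\{x^{-2},\ x^{-3+4/A},\ b^{A-2}x^{1-A},\ b^Ax^{-A}\}$$
trajectories are sufficient and necessary. We then show that binary decisions and a one-step critic reduce the cost to the minimax rate of $\tilde O(SAH^4/\epsilon^2)$ transitions, still with constant step sizes.

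## 1 Introduction

Policy gradient (PG) methods optimise a non-concave objective, but with tabular softmax policies and exact gradients they converge to a global optimum (Agarwal et al., 2021). The rate is $O(1/n)$, with a constant governed by the smallest probability given to an optimal action during training (Mei et al., 2020). The resulting training time can be exponentially long (Li et al., 2021).

For finite-time Markov decision processes (MDPs), Klein et al. (2024a) proposed dynamic PG, a gradient version of policy search by dynamic programming (Bagnell et al., 2003). Klein et al. (2024b) extended it to discounted problems. Theorem 4.2 of Klein et al. (2024a) treats REINFORCE gradients. With uniform start distributions and rewards in $[0,1]$, it prescribes order
$$S^8H^{27}c^{-18}\delta^{-10}\epsilon^{-8}\tag{1}$$
trajectories for accuracy $\epsilon$ and confidence $1-\delta$. Here $c$ bounds the probability of the best action along the exact-gradient trajectory from below. It equals $1/A$ under uniform initialisation and is otherwise unknown. The recent comparison of Barua and Khodadadian (2026) still lists this theorem as the bound for the algorithm. They prove that the minimax cost with a generative model is $\tilde\Theta(SAH^4/\epsilon^2)$ transitions, and that natural PG attains it in expectation.

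Other guarantees for unregularised stochastic softmax PG are mostly asymptotic or depend on reward gaps. Mei et al. (2023) prove convergence for bandits, and Robertson et al. (2025) prove it for finite-time MDPs at every constant step size. Baudry et al. (2025) identify the critical step size for two arms. Lattimore (2026a,b) bounds the bandit regret from a uniform start when the step size is roughly the squared gap. He also shows, in a diffusion model, that larger steps can promote the wrong one of two nearly tied actions. Like the proof of (1), his upper bounds prevent the best action from falling far behind.

This article lets the best action fall behind and bounds the time it needs to recover. We obtain three results.

1. An explicit last-iterate bound for the unchanged algorithm, valid for every initialisation and batch size, without gap or uniqueness assumptions (Theorem 3.1).
2. A lower bound that matches it in $S$, $H$, $\epsilon$ and the initial spread (Theorem 3.3).
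3. A variant of dynamic PG that attains the minimax rate with high probability (Theorem 4.1 and Corollary 4.2).

We use the conservation of the sum of the logits, as do Agarwal et al. (2021). The variables $e^{-\theta_a}$ appear in Lattimore (2026a,b), where they bound single logits from below. Our argument controls their differences. One of our hard instances has the same shape as that of Lattimore (2026a).

## 2 Finite-time horizon MDPs and dynamic policy gradient

The MDP has epochs $h=0,\dots,H-1$ and disjoint state sets $\mathcal S_h$ with at most $S$ elements. Each state has at most $A\ge2$ actions, and rewards lie in $[0,R^*]$. We write $V_h^\pi,Q_h^\pi$ for the value functions of a policy and $V_h^*,Q_h^*$ for the optimal ones. Epoch $h$ uses the policy $\pi^{\theta_h}(a|s)\propto\exp\theta_h(s,a)$.

**Algorithm 1: Stochastic dynamic PG** (Klein et al., 2024a). For $h=H-1,\dots,0$, start from $\theta_h^{(0)}$ and repeat the following $N_h$ times.

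1. Draw $K_h$ independent trajectories with $s^i\sim\mu_h$, $a^i\sim\pi^{\theta_h}(\cdot|s^i)$ and later actions from $\hat\pi_{h+1},\dots,\hat\pi_{H-1}$. Let $\hat R^i$ be their returns.
2. Set $\theta_h\leftarrow\theta_h+\frac{\eta_h}{K_h}\sum_i\hat R^i\,\nabla\log\pi^{\theta_h}(a^i|s^i)$.

The last iterate defines $\hat\pi_h$.

The algorithm uses $\sum_hN_hK_h$ trajectories. The *spread* of the initialisation at $s$ is $\max_{a,a'}|\theta^{(0)}_h(s,a)-\theta^{(0)}_h(s,a')|$. Throughout,
$$B=HR^*,\qquad 0<\epsilon\le B,\qquad x=\frac{\epsilon}{HB},\qquad 0<\delta<1 .$$
Let $\Delta^*\in[0,B]$ be any lower bound, valid in all states with at least two actions, on the difference between the two largest entries of $Q_h^*(s,\cdot)$. The choice $\Delta^*=0$ is always allowed.

## 3 Convergence Analysis of Stochastic Dynamic Policy Gradient

### 3.1 Upper bound

Consider one state with $k$ actions and gaps $\Delta_a$, where action 1 is best. Put $w_a=e^{-\theta_a}$ and $Z=\sum_ae^{\theta_a}$. Along the exact gradient flow,
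$$\frac{d}{dt}(w_a-w_1)=\frac{\Delta_a}{Z},\qquad \prod_aw_a=\text{const}.$$
Thus the differences $w_a-w_1$ are linear in the clock $u=\int dt/Z$. In these coordinates sampling errors add up without being amplified. The product constraint then limits how slowly the clock can run. Appendix B.1 makes this rigorous.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let all initial spreads be at most $b<\infty$, and let every $\mu_h$ have full support. Put*
$$L\ge\log\frac{8HSA\max_hN_h^2}{\delta},\qquad \alpha_h=\frac{\eta_hB}{K_h},\qquad \gamma=\max\Big\{x,\frac{\Delta^*-\epsilon}{B}\Big\}.$$
*Suppose that, for every $h$,*
$$\eta_hB\le\frac1{CAL},\qquad \alpha_h\le\frac{x}{CA^2L^2},$$
$$\eta_hBN_h\ge\frac{CAL}{x}\Big\|\frac1{\mu_h}\Big\|_\infty\max\Big\{1,\ \gamma^2\Big(\frac{C(e^b-1+L\sqrt{\alpha_h})}{\gamma}\Big)^{A}\Big\}.$$
*Then, with probability at least $1-\delta$, Algorithm 1 satisfies $V_h^*(s)-V_h^{\hat\pi}(s)\le\epsilon$ for all $h$ and $s\in\mathcal S_h$.*

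Optimising the step size leads to the function
$$\Psi(x,b)=\max\{x^{-2},\ x^{-3+4/A},\ b^{A-2}x^{1-A},\ b^Ax^{-A}\}.$$

**Corollary 3.2.** *Let $\mu_h$ be uniform and $K_h=1$.*

*(a) If $b\le1$, the guarantee of Theorem 3.1 is achieved with*
$$C_A\,SH\,\Psi(x,b)\log^3\frac{2SH}{x\delta}$$
*trajectories, using hyperparameters that do not depend on rewards or transitions. The constant $C_A$ depends only on $A$, and for $b=0$ it is polynomial in $A$.*

*(b) For a fixed MDP with $\Delta^*>0$ and any fixed initialisation, $O(\epsilon^{-2}\log^3\frac1{\epsilon\delta})$ trajectories suffice as $\epsilon\to0$.*

### 3.2 Lower bound

The objective of epoch $h$ is $2(H-h)R^*$-smooth, and the step sizes of Klein et al. (2024a) are at most the inverse of this constant. In that range, no tuning improves on Corollary 3.2(a).

**Theorem 3.3.** *For every $A\ge2$ there is $c_A>0$ with the following property. Let $H\ge3$, $S\ge2$ and $\epsilon\le c_AB$. Fix state sets of size $S$, action sets of size $A$, and any initialisation whose spreads all lie in $[b,1]$. Fix any $\mu_h$, $K_h$, $N_h$ and $0<\eta_h\le\frac1{2(H-h)R^*}$ such that*
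$$\sum_hN_hK_h\le\frac{c_A\,SH\,\Psi(x,b)}{\log^{4A}(1/x)}.$$
*Then there are rewards, transitions and a state $s\in\mathcal S_0$ for which $\mathbb E[V_0^*(s)-V_0^{\hat\pi}(s)]>\epsilon$.*

The proof in Appendix B.2 distinguishes three ways to fail. The noise may exceed the gap, or training may stop before the gap has an effect. In the remaining case, a slightly worse action gains a small lead. The elimination of poor actions magnifies this lead, and training ends before it is reversed.

### 3.3 Comparison of the bounds

Corollary 3.2(a), with accuracy $\epsilon/2$ and $\delta=\epsilon/(2B)$, bounds the expected error by $\epsilon$. For fixed $A$ the two bounds therefore agree up to logarithms. With $R^*=1$ they read as follows.

| Initialisation | Trajectories |
|---|---|
| uniform, $A\le4$ | $\tilde\Theta(SH^5\epsilon^{-2})$ |
| uniform, $A\ge5$ | $\tilde\Theta(SH^{7-8/A}\epsilon^{-3+4/A})$ |
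| fixed spread $b\in(0,1]$ | $\tilde\Theta(SH^{2A+1}\epsilon^{-A})$ |

The rate of the uniform start survives up to spread $b\approx x^{1-2/A}$ and deteriorates beyond it. The last row is a worst case over MDPs, which in (1) is hidden in $c$. For a fixed MDP with unique optimal actions, Corollary 3.2(b) replaces $\epsilon^{-8}$ by $\epsilon^{-2}$. In all cases $\delta^{-10}$ becomes polylogarithmic.

We do not use the stochastic estimates of Klein et al. (2024a). Their stopping-time bound invokes $(1+n^{-1/2})^{n-1}\le n$, which fails for example at $n=100$.

## 4 Dynamic Policy Gradient at the minimax rate

Theorem 3.3 shows that further progress requires a change in the method. Two changes suffice.

**Binary decisions.** Split each action set recursively into halves whose sizes differ by at most one, carrying singletons along unchanged. Choosing an action becomes a sequence of $D=\lceil\log_2A\rceil$ decisions. This is the hierarchical softmax of Morin and Bengio (2005); see Majeed and Hutter (2021) for the reduction in reinforcement learning. The result is an equivalent MDP with horizon $HD$, at most $SA$ states per epoch and at most two actions per state. An initial policy of spread $b$ is represented with spread at most $b+\log2$.

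**A one-step critic.** We replace the return by a one-step target. The actor uses the leave-one-out baseline of Kool et al. (2019). The critic uses the exponential recursion of Howard and Matheson (1972), with a small parameter $\kappa$.

**Algorithm 2: Dynamic PG with a critic.** Set $\hat V_H=0$. A *draw* at $s\in\mathcal S_h$ consists of $a\sim\pi^{\theta_h}(\cdot|s)$, a successor $s'$, and the target $Y=r(s,a)+\hat V_{h+1}(s')$. For $h=H-1,\dots,0$ and every $s\in\mathcal S_h$:

1. Repeat $N$ times: take two independent draws $(a,Y)$ and $(a',Y')$, and add $\frac\eta2(Y-Y')(e_a-e_{a'})$ to $\theta_h(s,\cdot)$. The last iterate defines $\hat\pi_h(\cdot|s)$.
2. Take $N$ further draws and set $\hat V_h(s)=\frac1\kappa\log\big(\frac1N\sum_ie^{\kappa Y_i}\big)$.

**Theorem 4.1.** *Suppose that all states have at most two actions and spread at most $b$. For a large absolute constant $C$, let*
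$$\kappa=\frac{\epsilon}{B^2},\quad L=\log\frac{5HS}\delta,\quad \eta=\frac{\kappa}{122L},\quad N\ge Ce^b\Big(1+b+\log\frac1x\Big)\frac{LHB^2}{\epsilon^2}.$$
*Then, with probability at least $1-\delta$, Algorithm 2 satisfies $V_0^*(s)-V_0^{\hat\pi}(s)\le4\epsilon$ for all $s\in\mathcal S_0$.*

The actor may choose wrongly when a gap is smaller than $\kappa$ times a target variance. The exponential recursion charges these mistakes to the fluctuation of the total return. It plays the role of the total-variance argument of Azar et al. (2013).

**Corollary 4.2.** *Let $A$ be arbitrary, $R^*=1$ and $b\le1$. On the binary MDP, an $\epsilon$-optimal policy is found with probability at least $1-\delta$ by Algorithm 1 from $\tilde O(SAH^5/\epsilon^2)$ trajectories, and by Algorithm 2 from $\tilde O(SAH^4/\epsilon^2)$ transitions.*

**Comparison.** The second rate matches the lower bound of Barua and Khodadadian (2026) for all algorithms with a generative model. The rate itself is known for model-based planning and natural PG. Here it is attained by Euclidean softmax gradient steps of constant size.

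## 5 Conclusion and Future Work

We have determined the worst-case sample complexity of stochastic dynamic PG, including its dependence on the initialisation, and have given a variant that is minimax optimal up to logarithms.

The lower bound concerns hyperparameters that are fixed in advance and constant within each epoch. It does not cover arbitrarily large steps: from a uniform start, one huge step amounts to greedy Monte Carlo policy search. The best prefactor in $A$ remains open. The analysis also does not extend to simultaneous training, where the action values change while a state is being trained.

## A Preliminary results

Fix an epoch and a state with $k\ge2$ actions, and condition on the later policies. Divide the returns by an upper bound $B'$. With $K=K_h$ and $\alpha=\eta_hB'/K$, the logits of this state satisfy
$$\theta_{n+1,a}=\theta_{n,a}+\alpha\sum_{i=1}^KX_{i,a},\qquad X_{i,a}=I_i(\mathbf 1_{\{a_i=a\}}-\pi_{n,a})Y_i .$$
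Given the past, the triples $(I_i,a_i,Y_i)$ are i.i.d. The indicator $I_i$ of starting in this state has mean $\mu=\mu_h(s)$. On $\{I_i=1\}$ we have $a_i\sim\pi_n$, and $Y_i\in[0,1]$ has conditional mean $r_{a_i}$.

Label the actions so that $r_1\ge\dots\ge r_k$. Put $\Delta_a=r_1-r_a$, $G_n=\sum_a\pi_{n,a}\Delta_a$ and $\tau=\alpha K\mu$. We assume $\alpha,\tau\le\frac12$ and write $\mathbb E_n$ for expectation given the past. Then
$$\theta_{n+1,a}=\theta_{n,a}+\tau\pi_{n,a}(G_n-\Delta_a)+\xi_{n,a},\qquad\mathbb E_n\xi_{n,a}=0.$$
The sum of the logits is conserved, and we shift it to zero. Define
$$w_{n,a}=e^{-\theta_{n,a}},\quad Z_n=\sum_ae^{\theta_{n,a}},\quad d_n=\frac\tau{Z_n},\quad u_n=\sum_{j<n}d_j,\quad F_{n,a}=w_{n,a}e^{-\tau\pi_{n,a}(G_n-\Delta_a)}.$$
Thus $w_{n+1,a}=F_{n,a}e^{-\xi_{n,a}}$. We drop the time index when it is clear, and repeatedly use
$$\prod_aw_a=1,\qquad Z\ge k,\qquad\tau\pi_aw_a=d,\qquad F_a\le2w_a.$$

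**Lemma A.1.** *For every $a$,*
$$|F_a-F_1-(w_a-w_1)-d\Delta_a|\le2\tau d\Delta_a+\tau dG^2|\pi_1-\pi_a|,$$
*and $\tau d|\pi_1-\pi_a|=\tau^2\pi_1\pi_a|w_a-w_1|$.*

*Proof.* Let $f(w,g)=we^{-dg/w}$, so that $F_a=f(w_a,G-\Delta_a)$. By the mean value theorem, $F_a-f(w_a,G)=d\Delta_ae^z$ for some $|z|\le\tau$. This gives the first error term.

For $z=dG/w\ge0$ we have $\partial_wf(w,G)=(1+z)e^{-z}\in[1-z^2,1]$. Integrating between $w_1$ and $w_a$ gives the error $d^2G^2|w_1^{-1}-w_a^{-1}|=\tau dG^2|\pi_1-\pi_a|$. The last identity follows from $\pi_a=1/(Zw_a)$. ∎

**Lemma A.2.** *Let $v=\alpha\tau\pi_{n,a}$ and $\xi=\xi_{n,a}$. Then $\mathbb E_n\xi^2\le v$, and*
$$\mathbb E_ne^{z\xi}\le e^{z^2v}\quad(|z|\le1/\alpha),\qquad \mathbb E_ne^{z\xi^2\mathbf 1_{\{|\xi|\le1\}}}\le e^{4(z+z^2)v}\quad\big(0\le z\le\tfrac1{2\alpha}\big).$$

*Proof.* We have $|X_{i,a}|\le1$ and $\mathbb E_nX_{i,a}^2\le\mu\pi_{n,a}$. The first two claims follow from independence and $e^t\le1+t+t^2$ on $[-1,1]$.

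For the third, put $z'=\max\{z,\sqrt z\}\le1/(2\alpha)$. The exponent is at most $\min\{z'|\xi|,(z'\xi)^2\}$, and $e^{\min\{|t|,t^2\}}\le\cosh2t$ for all $t$. Apply the second claim at $\pm2z'$. ∎

## B Proofs of Section 3

### B.1 Proofs of Section 3.1

**Proposition B.1.** *There is an absolute constant $C$ with the following property. Let $0<x\le\gamma\le1$, suppose that no $\Delta_a$ lies in $[x,\gamma)$, and let the spread be at most $b$. Let $L\ge\log(8kN^2/\delta)$ and*
$$\Gamma=\max\big\{1,\ \gamma^{2-k}\big(C(e^b-1+L\sqrt\alpha)\big)^k\big\}.$$
*If $\tau\le\frac1{CkL}$, $\alpha\le\frac{x}{Ck^2L^2}$ and $\tau N\ge\frac{CkL\Gamma}x$, then $\mathbb P(G_N\le4x)\ge1-\delta$.*

*Proof.* Let $C_0=10^4$ and $C=4C_0^2$. Put
$$\bar\Delta_a=\max\{\Delta_a,\gamma\},\qquad P=\prod_{a\ge3}\frac{\bar\Delta_a}\gamma,\qquad p=\max\{1,2-\tfrac4k\},\qquad W=\gamma^{-p}P^{-2/k},$$
$$y=\max\big\{8(e^b-1),\ C_0L\sqrt{\alpha W},\ \tfrac12P^{-1/k}\big\},\qquad T_{n,a}=y+\bar\Delta_au_n,\qquad\Xi=\frac{2k\Gamma}x.$$
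Since $1\le P\le\gamma^{2-k}$, we have $W\ge1$ and $y\ge\gamma/2$. Checking the three terms in $y$ gives
$$(2y)^kP\le\Gamma.\tag{2}$$
For the middle term, the left side is $(2C_0L\sqrt\alpha)^k\gamma^{-pk/2}$. This is at most $1$ if $p=1$, and otherwise $pk/2=k-2$.

We also have $e^b\le2\Gamma$, $Z_0\le ke^b$ and $\Xi/\tau\le N$. Hence $u_1\ge1/N$, $y\ge1/N$, $b\le L$ and $\log(4/\gamma)\le L$. Clearly $u_N\le N$.

**Step 1: concentration.** Put $q=1/(50k)$ and $g=x/(4k)$. Lemma A.2 provides exponential supermartingales. By Markov's inequality, each one-sided bound in this step fails with probability at most $e^{-L}$.

First take $z=\pm L/q$. Since $\alpha L/q\le g$, we get for each $a$ and $m<n\le N$
$$\Big|\sum_{j=m}^{n-1}\xi_{j,a}\Big|\le q+g\sum_{j=m}^{n-1}\tau\pi_{j,a}.\tag{3}$$
Next fix $a$, $n\le N$ and $\lambda\in\{100L2^{-i}/y:0\le i\le N\}$. With $z_j=\lambda F_{j,a}\mathbf 1_{\{2\alpha\lambda F_{j,a}\le1\}}$ and $v_j=\alpha\tau\pi_{j,a}$,
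$$\Big|\sum_{j<n}z_j\xi_{j,a}\Big|\le L+\sum_{j<n}z_j^2v_j,\qquad\sum_{j<n}z_j\xi_{j,a}^2\mathbf 1_{\{|\xi_{j,a}|\le1\}}\le L+4\sum_{j<n}(z_j+z_j^2)v_j.$$
There are at most $8kN^2$ bounds, so all hold with probability at least $1-\delta$. We work on this event.

By (3), all $|\xi_{j,a}|\le1$. Since $0\le e^{-t}-1+t\le t^2$ on $[-1,1]$, we obtain
$$\Big|\sum_{j<n}(w_{j+1,a}-F_{j,a})\Big|\le\frac{2L}\lambda+20\lambda\alpha\sum_{j<n}w_{j,a}d_j+8\alpha u_n\tag{4}$$
whenever $4\alpha\lambda w_{j,a}\le1$ for all $j<n$.

**Step 2: an invariant and two consequences.** Consider the statement
$$|w_{n,a}-w_{n,1}-\Delta_au_n|\le T_{n,a}/4\quad\text{for all }a.\tag{5}$$

*Claim 1. If (5) holds and $w_1>2(y+\gamma u)$, then $w_1(w_1+u)\le8W$.*

Since $\Delta_a\ge\bar\Delta_a-\gamma$, (5) gives $w_a\ge\frac12(w_1+\bar\Delta_au)$. Put $t=(w_1+u)/w_1\in[1,2/\gamma]$. Use $w_a\ge w_1/2$ for $a\le2$, and $w_a\ge\bar\Delta_atw_1/2$ for $a\ge3$. Taking the product gives $1\ge(w_1/2)^k(\gamma t)^{k-2}P$. Therefore
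$$w_1^2t\le4P^{-2/k}\,t\,(\gamma t)^{-(2-4/k)}.$$
The right side is monotone in $t$ and at most $8W$ at both endpoints.

*Claim 2. If (5) holds and $G>2x$, then $uZ\le\Xi$.*

We have
$$x<\sum_{a:\Delta_a\ge x}\pi_a\Delta_a=\frac1{uZ}\sum_{a:\Delta_a\ge x}\frac{\Delta_au}{w_a}$$
when $u>0$. It suffices to bound each term of the last sum by $2\Gamma$. For these actions $\bar\Delta_a=\Delta_a$, so $w_a\ge w_1-y/4+\frac34\Delta_au$.

If a term exceeds $2$, this forces $w_1<y/4$ and $\gamma u\le\Delta_au<y$. Then (5) gives $w_{a'}\le2y\bar\Delta_{a'}/\gamma$ for all $a'$. By the ordering of the gaps and (2),
$$\frac{\Delta_au}{w_a}=\Delta_au\prod_{a'\ne a}w_{a'}\le y(2y)^{k-1}P\le\Gamma.$$

**Step 3: the invariant holds until the error is small.** Let $\sigma$ be the first time with $G_\sigma\le2x$. We prove (5) for $n\le\sigma\wedge N$ by induction. Initially $|w_{0,a}-w_{0,1}|\le e^b-1\le y/8$. Assume (5) at all times $j<n$, fix $a$, and write $T=T_{n,a}$.

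At the times $j$ covered by Claim 1,
$$w_{j,1}\le3\sqrt W,\qquad w_{j,1}\le\frac{11W}{\sqrt W+u_j},\qquad u_j\le2\sqrt{W/\gamma}.$$
Since $d_j\le1\le\sqrt W$, comparison with an integral bounds their contribution to $\sum_jw_{j,1}d_j$ by $22W\log(4/\gamma)$. At all other times $w_{j,1}\le2T$. Moreover $|w_{j,a}-w_{j,1}|\le2T$ and $u_n\le T/x$. Hence
$$\alpha w_{j,a}\le\alpha(3\sqrt W+4T)\le\frac{7T}{C_0L},\qquad\alpha\sum_{j<n}w_{j,a}d_j\le\alpha\Big(22WL+\frac{4T^2}x\Big)\le\frac{26T^2}{C_0^2L}.$$
As $1\le T/y\le1+N^2\le2^N$, the grid contains a $\lambda$ with $100L\le\lambda T\le200L$. For this $\lambda$, (4) applies and its right side is at most $T/40$. The same bound holds for action 1, because $T_{n,1}\le T$.

We next bound the discretisation error. If $n\ge2$, Claim 2 gives $\theta_{n-1,1}\le\log Z_{n-1}\le\log(\Xi/u_1)\le L$. On the other hand, (3) and $G_j>2x$ give
$$\theta_{n-1,1}\ge-b-1+\tfrac12\sum_{j<n-1}\tau\pi_{j,1}G_j.$$
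Thus $\sum_{j<n}\tau\pi_{j,1}G_j\le7L$, which is also true for $n=1$. The errors in Lemma A.1 therefore sum to at most $2\tau T+14\tau LT$. Altogether,
$$|w_{n,a}-w_{n,1}-\Delta_au_n|\le\frac T8+\frac T{20}+16\tau LT\le\frac T4.$$

**Step 4: the error becomes small.** Suppose $\sigma>N$. Claim 2 gives $u_{j+1}\ge(1+\tau/\Xi)u_j$ for $1\le j<N$. Hence
$$\frac{(N-1)\tau}{2\Xi}\le\log\frac{u_N}{u_1}\le L,$$
which contradicts $\tau N\ge CL\Xi/2$.

**Step 5: the error stays small.** There are at most $k-1$ nonzero gaps. We can therefore choose $\zeta\in[2x,3x]$ with $|\Delta_a-\zeta|\ge2g$ for all $a$. We show by induction that $G_n\le\zeta+g$ for $\sigma\le n\le N$.

Suppose $G_n>\zeta$, and let $m\in[\sigma,n)$ be the last time with $G_m\le\zeta$.

- If $\Delta_a>\zeta$, then $G_j-\Delta_a\le-g$ for $m\le j<n$. By (3), $\theta_{n,a}\le\theta_{m,a}+q$.
- If $\Delta_a<\zeta$, then $G_j-\Delta_a\ge g$ for $m<j<n$, and step $m$ costs at most $2\tau\le q$. By (3), $\theta_{n,a}\ge\theta_{m,a}-2q$.

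Put $P_j^\pm=\sum_ae^{\theta_{j,a}}(\Delta_a-\zeta)^\pm$, so that $G_j-\zeta=(P_j^+-P_j^-)/Z_j$. Then
$$P_n^+\le e^qP_m^+\le e^qP_m^-\le e^{3q}P_n^-.$$
Consequently $G_n-\zeta\le(e^{3q}-1)\zeta\le12qx\le g$. In particular $G_N\le4x$. ∎

**Proof of Theorem 3.1.** We show backwards in $h$ that $V_h^*-V_h^{\hat\pi}\le(H-h)\epsilon/H$. Condition on later policies for which this holds at $h+1$. Then $0\le Q_h^*-Q_h^{\hat\pi}\le\epsilon$. Normalise by $B'=B$. If $\gamma>x$, every nonzero normalised gap of $Q_h^{\hat\pi}$ is at least $\gamma$. In either case no gap lies in $[x/4,\gamma/4)$.

Take the constant of the theorem to be four times that of Proposition B.1. The quantity $\Gamma$ is nondecreasing in $k$. The proposition therefore applies with parameters $(x/4,\gamma/4,\delta/(HS))$ at each state with at least two actions. Outside an event of probability $\delta/H$,
$$\max_aQ_h^{\hat\pi}(s,a)-V_h^{\hat\pi}(s)\le Bx=\epsilon/H\qquad\text{for all }s\in\mathcal S_h.$$
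The Bellman equation completes the induction step. A union bound over $h$ finishes the proof. ∎

**Proof of Corollary 3.2.** For (a), use $\Delta^*=0$, so that $\gamma=x$. Put
$$m=\max\{b,x^{1-2/A}\},\qquad\alpha_h=\min\Big\{\frac{x}{CA^2L^2},\frac{m^2}{C^2L^2}\Big\}.$$
The maximum in Theorem 3.1 is at most $(2C+1)^Am^Ax^{2-A}$, and equals $1$ if $b=0$. The required $N_h$ is therefore at most $ML^3$, where
$$M=C_A'\,S\,m^Ax^{1-A}\max\{x^{-1},m^{-2}\}=C_A'\,S\,\Psi(x,b).$$
For $b=0$ we may take $C_A'=O(A^3)$. The condition on $L$ is met by a large absolute multiple of $\log(2HSAM/\delta)$.

For (b), take $\alpha_h=x/(CA^2L^2)$. Once $\epsilon\le\Delta^*/2$, we have $\gamma\ge\Delta^*/(2B)$. The maximum is then bounded independently of $\epsilon$ and $\delta$, and $L$ is chosen as before. ∎

### B.2 Proofs of Section 3.2

In this subsection $k=A$, and the symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants depending only on $k$.

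**Proposition B.2.** *There is $c=c(k)\in(0,1)$ with the following property. Let the spread equal $b\le1$, and suppose that*
$$\alpha K\le c,\qquad0<\Delta\le c,\qquad\mu KN\le c\,\Psi(\Delta,b).$$
*Then there is $\ell\in[0,1]^k$ with $\min_a\ell_a=0$ such that, for every $v\in[\frac14,\frac12]$, Bernoulli returns with means $r_a=v(1-\ell_a)$ give*
$$\mathbb E\sum_a\pi_{N,a}\ell_a\ge\frac{c\Delta}{\log^4(1/\Delta)}.$$

*Proof.* The statement weakens as $c$ decreases, so we may take $c$ small. Let action 1 have the smallest initial logit and action 2 the largest, and set $\ell_1=0$. Then $1\le w_{0,1}\le e$. Put $\Lambda=\log(1/\Delta)$. Since $Z\ge2$, the inequality $w_1\ge\frac23$ implies $\pi_1\le\frac34$.

**Case 1: $\alpha\ge\Delta/\Lambda$.** Put $\lambda=1/(2k\Lambda)$, and let $\ell_a=\lambda\Delta/(6\Lambda)\le\lambda\alpha/6$ for $a\ge2$. With $m=\mu v\pi_1(1-\pi_1)$, we have $\mathbb E_nX_{i,1}=m\ell_2$ and $\mathbb E_nX_{i,1}^2\ge m/2$. The inequality $e^t\ge1+t+t^2/3$ on $[-1,1]$ gives $\mathbb E_ne^{-\lambda\alpha X_{i,1}}\ge1$. Thus $\mathbb Ew_{N,1}^\lambda\ge1$.

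Lemma A.2 gives $\mathbb E_nw_{n+1,1}\le w_{n,1}+2\alpha d_n$. Since $\Psi(\Delta,b)\le\Delta^{-k}$,
$$\mathbb Ew_{N,1}\le e+\alpha\tau N\le\Delta^{-k}.$$
By Jensen's inequality, $\mathbb Ew_{N,1}^{2\lambda}\le e$. The Paley–Zygmund inequality now yields
$$\mathbb P(w_{N,1}\ge\tfrac23)\ge\big(1-(\tfrac23)^\lambda\big)^2/e\gtrsim\Lambda^{-2}.$$
The expected loss is therefore $\gtrsim\Delta/\Lambda^4$.

**Case 2: $\alpha<\Delta/\Lambda$ and $\Delta\tau N\le1/100$.** Let $\ell_a=\Delta$ for $a\ge2$. The total drift of the first logit is at most $1/100$, and so is the variance of its total noise. By Chebyshev's inequality, $\theta_{N,1}\le0.31<\log\frac32$ with probability at least $8/9$. On this event the loss is at least $\Delta/4$.

**Case 3: $\alpha<\Delta/\Lambda$ and $\Delta\tau N>1/100$.** Put $y=\max\{b,\sqrt\alpha\}$ and $Q=y\Delta^{-1+2/k}$. The four terms of $\alpha\Delta\Psi(\Delta,b)$ are at most $1$, $Q^2$, $Q^k$ and $Q^k$. Hence $1/100<\Delta\tau N\le c\max\{1,Q^k\}$. For small $c$ this forces $Q>1$, so that
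$$k\ge3,\qquad y\ge\Delta^{1-2/k},\qquad\tau N\le c\,y^k\Delta^{1-k}.\tag{6}$$
Take $\ell=(0,\Delta,1,\dots,1)$. We show that action 2 finishes ahead of action 1 with probability $\gtrsim1$.

*The poor actions.* Let $\Sigma_n=\alpha\sum_iI_iY_i\in[0,1]$ be the weighted return in step $n$, and put $U_n=1+\sum_{j<n}\Sigma_j/Z_j$. An action $a\ge3$ always returns zero, so $w_{n+1,a}=w_{n,a}e^{\pi_{n,a}\Sigma_n}$. Its increment lies between $\Sigma_n/Z_n$ and $2\Sigma_n/Z_n$. Therefore
$$w_a\asymp U\quad(a\ge3),\qquad w_1w_2\asymp U^{2-k}.$$
It follows that $\pi_1+\pi_2\gtrsim1$ and $\mathbb E_n[U_{n+1}-U_n]\asymp d_n$. Also $U_{n+1}\le2U_n$. For every stopping time $\sigma\le N$ and $0\le p\le k$, this gives
$$\mathbb E\sum_{j<\sigma}d_jU_j^{-p}\lesssim\mathbb E\int_1^{U_\sigma}t^{-p}\,dt.\tag{7}$$

*The lead of action 2.* Let $D_n=w_{n,1}-w_{n,2}$, so that $b/2\le D_0\le2b$. Define a martingale and its accumulated error by
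$$M_n=D_0+\sum_{j<n}(F_{j,2}\xi_{j,2}-F_{j,1}\xi_{j,1}),\qquad\mathcal E_n=\sum_{j<n}|D_{j+1}-D_j-M_{j+1}+M_j|.$$
Fix $\beta$ with $c\le\beta\le1/21$. Hidden constants will not depend on $\beta$ or $c$. Let $\sigma$ be the first $n$ at which
$$n=N,\qquad w_{n,1}\le\beta y,\qquad\mathcal E_n\ge\beta y\qquad\text{or}\qquad u_n\ge y/\Delta.$$
Let $\mathcal B$ be the event that one of the last two conditions holds at time $\sigma$.

*The clock is slow.* For $j<\sigma$,
$$\mathbb E_j[U_{j+1}^{k-1}-U_j^{k-1}]\lesssim\frac{d_j}{w_{j,1}w_{j,2}}\le\frac\tau{w_{j,1}}\le\frac\tau{\beta y}.$$
By (6), (7) and Jensen's inequality,
$$\mathbb Eu_\sigma\lesssim\mathbb EU_\sigma\lesssim\frac{\omega y}\Delta,\qquad\text{where }\omega=\Delta^{2/k}+(c/\beta)^{1/(k-1)}\le2.\tag{8}$$

*Second moment.* Lemma A.2 gives
$$\mathbb E_j(M_{j+1}-M_j)^2\lesssim\alpha d_j(w_{j,1}+w_{j,2})\lesssim\alpha d_j\big(U_j^{1-k/2}+|D_j|\big).$$
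By (7), (8) and concavity, the first term contributes, up to a constant, at most

- $\alpha$ if $k\ge5$;
- $\alpha\Lambda\le\Delta$ if $k=4$;
- $\alpha\sqrt{y/\Delta}\le\sqrt{\Delta y}$ if $k=3$.

Each is at most $y^2$, by (6) and the definition of $y$.

Let $M^*=\max_{j\le\sigma}|M_j|$. For $j<\sigma$ we have $|D_j|\le M^*+y$, and $\alpha u_\sigma\le2y$. Doob's inequality gives $\mathbb E(M^*)^2\lesssim y^2+y\,\mathbb EM^*$. Since $M^*$ is bounded,
$$\mathbb E(M^*)^2\lesssim y^2.\tag{9}$$

*The error is small.* We have $G\lesssim\Delta+1/(ZU)$. By Lemma A.1, an increment of $\mathcal E$ is at most a constant times
$$\Delta d+\frac{\tau d|D|}{U^2}+\sum_{a=1,2}F_a(e^{-\xi_a}-1+\xi_a).$$
The last sum is nonnegative and has conditional mean $\lesssim\alpha d\le\Delta d$. By (8), the first and last terms, summed up to $\sigma$, have expectation $\lesssim\omega y$.

The middle terms sum to at most $\tau(M^*+y)\sum_{j<\sigma}d_jU_j^{-2}$. By (7), (9) and Cauchy–Schwarz, the square root of this quantity has expectation $\lesssim\sqrt{\tau y}$. Markov's inequality, applied also to $u_\sigma$, gives
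$$\mathbb P(\mathcal B)\lesssim\omega/\beta+\sqrt{\tau/\beta}.\tag{10}$$
For fixed $\beta$ this tends to zero with $c$. Assume from now on that $\mathbb P(\mathcal B)\le\frac14$.

*The noise creates a lead.* Let $n_0=\lceil1/\tau\rceil\le N$. Let $\nu$ be the minimum of $n_0$, $\sigma$ and the first time at which $\|\theta_n\|_\infty>3$.

Up to time $n_0$, each logit drifts by at most $1$, and its noise has variance at most $2\alpha$. By Kolmogorov's inequality, all logits stay in $[-3,3]$ with probability at least $1-2k\alpha\ge\frac34$. On that event $w_{n,1}\ge e^{-3}>\beta y$. Therefore $\mathbb P(\nu=n_0)\ge\frac12$.

Before $\nu$, all of $F_a$, $\pi_a$ and $1-\pi_a$ are $\asymp1$. The variable $F_2X_{i,2}-F_1X_{i,1}$ is bounded and vanishes unless $I_i=1$. Conditioning on $(I_i,a_i)$ shows that its variance is at least
$$\mu\pi_1v(1-v)\big(F_1(1-\pi_1)+F_2\pi_2\big)^2\gtrsim\mu.$$
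Thus the increments of $M$ have conditional variance $\asymp\alpha\tau$. Their conditional fourth moments are $\lesssim\alpha^3\tau+\alpha^2\tau^2$.

The Burkholder–Rosenthal inequality (Burkholder, 1973) states that a martingale $m$ with $m_0=0$ satisfies
$$\mathbb Em_n^4\le C\Big(\mathbb E\langle m\rangle_n^2+\sum_{j<n}\mathbb E(m_{j+1}-m_j)^4\Big).$$
We obtain $\mathbb E(M_\nu-D_0)^4\lesssim\alpha^2$, while $\mathbb E(M_\nu-D_0)^2\gtrsim\alpha$. Hölder's inequality gives $\mathbb E|M_\nu-D_0|\gtrsim\sqrt\alpha$. By optional stopping,
$$\mathbb EM_\sigma^+\ge\max\big\{D_0,\ \tfrac12\mathbb E|M_\sigma-D_0|\big\}\ge\max\big\{D_0,\ \tfrac12\mathbb E|M_\nu-D_0|\big\}\gtrsim y.$$

*Conclusion.* By (9) and Paley–Zygmund, there are $c_1,c_2>0$, depending only on $k$, with $\mathbb P(M_\sigma>2c_1y)\ge2c_2$. Choose $\beta=\min\{c_1,1/21\}$. Then choose $c$ so small that (10) gives $\mathbb P(\mathcal B)\le\min\{c_2,\frac14\}$.

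On $\{M_\sigma>2c_1y\}\setminus\mathcal B$ we have $w_{\sigma,1}>D_\sigma>\beta y$. Hence $\sigma=N$ and $\pi_{N,1}<\pi_{N,2}$. With probability at least $c_2$, the loss is at least $\Delta/2$. ∎

**Proof of Theorem 3.3.** Let $c$ be the constant of Proposition B.2, and put $H_0=\lfloor H/3\rfloor\ge H/5$. Each epoch has $S-1$ live states and one dead state. Dead states lead to dead states and pay nothing. Live states behave as follows.

- For $h<H_0$, action $a$ in state $s$ leads to the dead state with probability $\ell_{h,s,a}$, and otherwise to a uniformly chosen live state. There is no reward.
- In epoch $H_0$, every action leads to the dead state with probability $\frac12$. There is no reward.
- After epoch $H_0$, live states remain live and pay $cR^*$ per epoch.

Returns from epochs $h<H_0$ equal $0$ or $B'=cR^*(H-H_0-1)\ge cB/3$. For these epochs $\eta_hB'\le c$.

Put $\Delta=C_1x\log^4(1/x)$, with $C_1\ge1$ depending only on $A$ and chosen below. For at least half of the live pairs $(h,s)$ with $h<H_0$,
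$$\mu_h(s)K_hN_h\le\frac{20}{SH}\sum_tK_tN_t\le20c_AC_1^A\,\Psi(\Delta,b).$$
For small $c_A$, the right side is at most $c\Psi(\Delta,b)$, and $\Delta\le c$. Since $\Psi$ is nondecreasing in the spread, Proposition B.2 supplies $\ell_{h,s,\cdot}$ for these pairs. Set $\ell_{h,s,\cdot}=0$ for the others.

Let $v_h$ be the probability that $\hat\pi$ collects $B'$ from a uniform live state in epoch $h$. Let $\bar\ell_h$ be the average of $\sum_a\hat\pi_h(a|s)\ell_{h,s,a}$ over live states. The optimal probability is $\frac12$, and $v_h=v_{h+1}(1-\bar\ell_h)$. Thus
$$\tfrac12-v_0=\sum_{h<H_0}v_{h+1}\bar\ell_h.$$
If $\mathbb P(v_0<\frac14)\ge\frac12$, the expectation of this sum is at least $\frac18$.

Otherwise $\mathbb P(v_{h+1}\ge\frac14)\ge\frac12$ for all $h<H_0$. Given the later policies, the normalised returns in epoch $h$ are Bernoulli with means $v_{h+1}(1-\ell_{h,s,a})$. Proposition B.2 yields
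$$\mathbb E[\tfrac12-v_0]\ge\frac{H_0}{16}\cdot\frac{c\Delta}{\log^4(1/\Delta)}\ge\frac{cC_1Hx}{80}.$$
Hence some live initial state has expected error at least $\min\{cB/24,\ c^2C_1\epsilon/240\}$. This exceeds $\epsilon$ if we first choose $C_1>240/c^2$ and then $c_A$ small. ∎

## C Proofs of Section 4

For a random variable $Y\in[0,B]$, put $\psi(t)=\log\mathbb Ee^{tY}$ and $\rho_t(Y)=\psi(t)/t$, with $\rho_0(Y)=\mathbb EY$. For $|t|\le2/B$, the exponentially tilted law has density at least $e^{-2}$. Hence $\psi''(t)\ge e^{-2}\operatorname{Var}Y$, and
$$\frac d{dt}\rho_t(Y)=\int_0^1u\,\psi''(ut)\,du\ge\frac{\operatorname{Var}Y}{15}.\tag{11}$$
Hoeffding's lemma gives $|\rho_t(Y)-\mathbb EY|\le|t|B^2/8$.

**Proof of Theorem 4.1.** By induction $\hat V_h\in[0,(H-h)R^*]$, so all targets lie in $[0,B]$. Also $\kappa B\le1$. Fix a state and condition on $\hat V_{h+1}$. Let the targets of its two actions have means $r_1\ge r_2$ and variances $\sigma_1^2,\sigma_2^2$. Put $\Delta=r_1-r_2$. At a state with one action, the actor step below is unnecessary.

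**The actor.** We claim that, with probability at least $1-3e^{-L}$, the final policy satisfies
$$\pi_2\Delta\le\frac\kappa{30}(\sigma_1^2+\pi_2\sigma_2^2)+\frac\epsilon H.\tag{12}$$
This is automatic unless $\Delta>\epsilon/H$ and $\sigma_1^2,\sigma_2^2\le30\Delta/\kappa$, so assume both.

The logit difference $z_n=\theta_{n,1}-\theta_{n,2}$ moves only when the two sampled actions differ, which has probability $2\pi_1\pi_2$. It then moves by $\eta J$, where
$$|J|\le B,\qquad\mathbb EJ=\Delta,\qquad\mathbb EJ^2=\sigma_1^2+\sigma_2^2+\Delta^2\le61\Delta/\kappa.$$
Since $L\eta=\kappa/122$, we get $\mathbb Ee^{-L\eta J}\le1-L\eta\Delta/2$. Thus $f_n=e^{-Lz_n}$ satisfies
$$\mathbb E_nf_{n+1}\le(1-L\eta\Delta\pi_{n,1}\pi_{n,2})f_n.$$
Let $E_n$ be the event that $z_j\ge-b-1$ for all $j\le n$. Ville's inequality gives $\mathbb P(E_N^c)\le e^{-L}$.

Put $z^*=\log(H\Delta/\epsilon)\in[0,\log(1/x)]$. We have $\pi_1\pi_2\ge e^{-|z|}/4$. For $z_n\in[-b-1,z^*+1]$, the contraction factor above is therefore at most $1-q$, where $q=L\eta\epsilon/(4He^{b+1})$. For larger $z_n$, we have $f_n\le e^{-L(z^*+1)}$. Consequently
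$$\mathbb E[f_{n+1}\mathbf 1_{E_{n+1}}]\le(1-q)\,\mathbb E[f_n\mathbf 1_{E_n}]+qe^{-L(z^*+1)}.$$
Now $f_0\le e^{Lb}$ and $qN\ge L(b+z^*+1)$, so $\mathbb E[f_N\mathbf 1_{E_N}]\le2e^{-L(z^*+1)}$. Markov's inequality gives $\mathbb P(z_N<z^*)\le3e^{-L}$. Finally, $z_N\ge z^*$ implies $\pi_2\Delta\le\epsilon/H$. This proves (12).

**The critic.** Let $Y$ be the target under the final policy. The variable $e^{\kappa Y}$ lies in $[1,e]$ and has variance at most $e^2\kappa^2\operatorname{Var}Y$. The logarithm is 1-Lipschitz on $[1,e]$. By Bernstein's inequality, with probability at least $1-2e^{-L}$,
$$|\hat V_h(s)-\rho_\kappa(Y)|\le C'\Big(\sqrt{\frac{L\operatorname{Var}Y}N}+\frac L{\kappa N}\Big)\le\frac\kappa{30}\operatorname{Var}Y+\frac\epsilon H.$$
Together with (11), this gives
$$\mathbb EY+\frac\kappa{30}\operatorname{Var}Y-\frac\epsilon H\le\hat V_h(s)\le\rho_{2\kappa}(Y)+\frac\epsilon H.\tag{13}$$
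Let $Y^a$ be the target under action $a$. Then, for both actions,
$$\hat V_h(s)\ge\rho_{-\kappa}(Y^a)-2\epsilon/H.\tag{14}$$
For $a=2$ this follows from $\mathbb EY\ge r_2$. For $a=1$, use $\mathbb EY=r_1-\pi_2\Delta$ and $\operatorname{Var}Y\ge\pi_2\sigma_2^2$ in (13), followed by (12) and (11).

**Backward induction.** With probability at least $1-\delta$, (13) and (14) hold at all states. The functional $\rho_t$ is monotone, commutes with adding constants, and satisfies the tower property. Let $\mathcal R^\pi\in[0,B]$ be the total return of a policy $\pi$ from $s\in\mathcal S_0$. Iterate (14) along a deterministic optimal policy $\pi^*$, and (13) along the realised policy $\hat\pi$. This gives
$$\rho_{-\kappa}(\mathcal R^{\pi^*})-2\epsilon\le\hat V_0(s)\le\rho_{2\kappa}(\mathcal R^{\hat\pi})+\epsilon.$$
By Hoeffding's lemma, $V_0^*(s)-V_0^{\hat\pi}(s)\le3\epsilon+3\kappa B^2/8\le4\epsilon$. ∎

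**Proof of Corollary 4.2.** The binary MDP has horizon $HD$, at most $SA$ states per epoch and spread at most $1+\log2$.

Apply Theorem 3.1 with two actions, uniform start distributions, batch size one and the largest admissible step size. The maximum in that theorem is bounded by an absolute constant. Each of the $HD$ epochs therefore needs $\tilde O(SA(HD)^4/\epsilon^2)$ trajectories.

Theorem 4.1, applied with accuracy $\epsilon/4$, uses $3N=\tilde O((HD)^3/\epsilon^2)$ draws at each of at most $SAHD$ states. Each draw needs at most one transition of the original MDP. Since $D=\lceil\log_2A\rceil$, both claims follow. ∎
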